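# Learning Many Sparse Principal Components: Failure of the ℓ1 Penalty on the Stiefel Manifold and an Optimal Alternative

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sparse principal component analysis (SPCA) with $r$ components is commonly posed as $\ell_1$-penalized variance maximization on the Stiefel manifold. We show that this model can lose the entire statistical benefit of sparsity. We construct orthonormal $s$-sparse loadings, with each feature used by at most five of them, for which the global solution is, in large samples, within a constant factor of the error of ordinary PCA or worse, for every penalty parameter. Its squared error is at least of order $r^2s/n$. We then give a polynomial-time method that reweights features by their importance and penalizes a linearized orthogonality constraint. If each feature is used by at most $k$ loadings, its squared error is $krs/n$ once $n\gtrsim k^2s^2$, up to logarithms, for any $r$ and any bounded covariance with an eigengap. For bounded $k$ this is minimax optimal and improves the known guarantees by a factor $\min\{r,s\}$. Under a planted clique hypothesis, no polynomial-time method can remove the factor $k$ when $k\le\min\{s,\sqrt r\}$.

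**Index Terms**—Sparse principal component analysis, Stiefel manifold, minimax rate, convex relaxation, planted clique

## 1 Introduction

Principal component analysis (PCA) summarizes $d$ features by $r$ orthonormal loading vectors. Sparse PCA (SPCA) also asks that each loading involve only $s\ll d$ features. This makes the loadings easier to read, and it should make them easier to estimate. There are $rs$ parameters instead of $dr$, so the squared error from $n$ samples should fall from $dr/n$ to about $rs/n$.

The standard way to obtain sparsity and exact orthogonality together [1], [2], [3] is to solve

$$\max_{V\in\mathbb R^{d\times r}}\ \mathrm{tr}(V^\top SV)-\lambda\|V\|_1\quad\text{s.t.}\quad V^\top V=I, \tag{1}$$

where $S$ is the sample covariance. Tan et al. [1] solve (1) by a stabilized ADMM and add a stage that scores features by importance. Many other solvers exist. Two more basic questions remain. Would an exact solution of (1) deliver the expected gain? If not, can an efficient method deliver it?

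For many components, the guarantees we know of exceed $rs/n$ by a factor $\min\{r,s\}$. We answer both questions in terms of the *overlap* $k$, the largest number of loadings that share one feature. Our results are the following.

- **The $\ell_1$ model loses a factor $r$.** Already for $k=5$, and even for constant $s$, its global solution can be no better in order than PCA, whatever $\lambda$ is used (Theorem 1).
- **An efficient method loses only a factor $k$.** Its sample requirement does not depend on $r$, and it needs neither a spiked covariance nor distinct eigenvalues (Theorem 2).
- **The factor $k$ is necessary in polynomial time** for $k\le\min\{s,\sqrt r\}$, under a planted clique hypothesis (Theorem 3). The sparsity must also be balanced among the loadings (Theorem 4).

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 presents the method and the theorems, Section 5 compares the rates, and Section 6 lists what remains open. The appendices contain the proofs.

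## 2 Related Studies

One line of work treats SPCA as an optimization problem. The $\ell_1$ formulation goes back to Jolliffe et al. [2]. Solvers for (1) include ADMM [1], [4], manifold proximal gradient [3] and Newton-type methods [5]. Their analyses concern convergence to stationary points. Del Pia and Zhou [6] study the worst-case complexity of SPCA with overlapping supports.

Another line studies estimation error. When all loadings share one small support, near-optimal rates and efficient methods are known [7], [9], [10], [11]. Applied to the union of $r$ different supports, these rates are of order $r^2s/n$. Vu et al. [8] proposed Fantope projection and selection (FPS), whose analysis gives $rs^2\log d/n$ in our setting. Vu and Lei [7] introduced the class of subspaces with an $s$-sparse orthonormal basis and conjectured that some estimator attains $rs\log d/n$ on it. Theorem 2 reaches this rate in polynomial time, up to logarithms, for bounded overlap. Kumar et al. [12] recently gave a fast method for one component under general covariances, and an obstacle to extending it by deflation.

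Planted clique reductions show that one component requires about $s^2$ samples in polynomial time [13], [14], [15]. Theorems 3 and 4 also apply far above this sample size. Their proofs borrow the Gaussianization and sampling steps of [14], [15], [17].

Theorem 1 is analogous to lower bounds for the Lasso with correlated designs [19], [20]. Here, however, the data are well conditioned, and the difficulty comes from orthogonality. Our method builds on FPS, on entry-dependent thresholds [18] and on multi-stage convex relaxation [21]. Its new element is the pairing of feature weights with a penalty on the linearized constraint $X^2=X$.

## 3 Notations

For a matrix, $\|\cdot\|_1$ is the entrywise $\ell_1$ norm, $\|\cdot\|_F$ the Frobenius norm and $\|\cdot\|$ the operator norm. We write $A_i$ for row $i$ of $A$, and $\langle A,B\rangle=\mathrm{tr}(A^\top B)$. The Fantope is
$$\mathcal F=\{X=X^\top:\ 0\preceq X\preceq I,\ \mathrm{tr}X=r\}.$$
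Positive constants $c,C$ may change from line to line. Symbols introduced in an appendix are local to it.

## 4 SPCA on the Stiefel Manifold

We observe independent $x_1,\dots,x_n\sim N(0,\Sigma)$ and set $S=\frac1n\sum_i x_ix_i^\top$. Let $\mathcal V(s,k)$ be the set of $d\times r$ matrices with orthonormal columns, at most $s$ nonzeros per column and at most $k$ per row. We use two classes of covariances.

- The *spiked class* $\mathcal S(s,k)$ consists of $\Sigma=I+V\Lambda V^\top$ with $V\in\mathcal V(s,k)$ and $\Lambda$ diagonal with entries in $[1,2]$.
- The *general class* $\mathcal G(s,k)$ consists of $\Sigma$ with $\|\Sigma\|\le L$, a gap of at least 1 after the $r$th eigenvalue, and leading eigenspace spanned by some $V\in\mathcal V(s,k)$.

Here $L\ge3$ is fixed, so $\mathcal S\subset\mathcal G$. The target is $\Pi=VV^\top$, and the loss of an estimate $\hat\Pi$ is $\|\hat\Pi-\Pi\|_F^2$. The following benchmark is a simple variant of [7, Theorem 3.5].

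**Proposition 1.** *If $2\le s\le n$ and $d\ge rs$, every estimator has expected loss at least $c\,rs/n$ at some $\Sigma\in\mathcal S(s,1)$.*

### 4.1 Accuracy of the ℓ1 Model

**Theorem 1.** *There are absolute constants $c,A,r_0,s_0>0$ such that, for every even $r\ge r_0$ and every $s\ge s_0$, there exist $d\in[rs/7,rs]$ and $V\in\mathcal V(s,5)$ with the following property. Let $\Sigma=I+V\Lambda V^\top$ for any diagonal $\Lambda$ with entries in $[1,2]$, and let $n\ge d^A$. With probability at least $1-3e^{-d}$, simultaneously for all $\lambda\ge0$ and all global maximizers $\hat V$ of (1),*
$$\|\hat V\hat V^\top-\Pi\|_F^2\ \ge\ c\,\frac{dr}{n}.$$
*Moreover, if $\lambda>0$ and this loss is at most $d^{-A}$, then half of the columns of $\hat V$ have at least $d/3$ nonzeros each.*

Appendix A proves Proposition 1 and Theorem 1.

The trace in (1) depends only on the span of $V$, so the model returns the basis of smallest $\ell_1$ norm. In our example, half of the true loadings contain a small piece that is expensive in $\ell_1$. Rotating toward another loading removes that piece but creates smaller ones, which spread along a tree. The cheapest basis is therefore dense. A value of $\lambda$ that suppresses the noise then biases a constant fraction of all $dr$ entries.

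Selecting features and solving (1) again, as in the two-stage method of [1], does not help. Every row of our $V$ has squared norm at least $c/s$, so dropping any feature already costs more than $dr/n$.

### 4.2 Importance-Weighted Relaxation for SPCA

We work with $\Pi$ rather than with a basis. Each row of $\Pi$ has at most $ks$ nonzeros. FPS penalizes all entries at the level $n^{-1/2}$, but the first-order noise in entry $(i,j)$ of a projector is only $n^{-1/2}(\|\Pi_i\|_2+\|\Pi_j\|_2)$. The row norm $\|\Pi_i\|_2$ measures the importance of feature $i$, and it is typically small.

A weighted penalty alone does not control the second-order noise. Given a current estimate $H$, not necessarily symmetric, we therefore introduce the affine map
$$\mathcal A_H(X)=X-H^\top X-XH+H^\top H .$$
It linearizes $X-X^\top X$ at $H$. Since $\Pi^2=\Pi$,
$$\mathcal A_H(\Pi)=(\Pi-H)^\top(\Pi-H). \tag{2}$$
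Thus a full-strength penalty on $\mathcal A_H$ costs the true projector only a second-order amount.

By Bernstein's inequality [22], there is an absolute $C_0$ such that the sample covariance $S'$ of $q\ge\ell$ samples satisfies, for fixed $u,v$,
$$\mathbb P\Big(|u^\top(S'-\Sigma)v|>C_0L\|u\|_2\|v\|_2\sqrt{\ell/q}\Big)\le2e^{-\ell}. \tag{3}$$

**Algorithm 1** (Importance-weighted relaxation)

*Input:* the samples, $r$ and $L$.

1. Set $J=\lceil\log_2n\rceil$, $q=\lfloor n/J\rfloor$, $\ell=3\log(dn)$, $\tau=C_0L\sqrt{\ell/q}$ and $h=\lfloor1/(128\tau)\rfloor$.
2. Form sample covariances $S^{(1)},\dots,S^{(J)}$ from disjoint batches of size $q$. Set $X^{(0)}=0$.
3. For $t=1,\dots,J$, obtain $H$ from $X^{(t-1)}$ by keeping the $h$ entries of largest magnitude in each row. Set $w_{ij}=\tau(\|H_i\|_2+\|H_j\|_2)$ and compute
$$X^{(t)}\in\arg\max_{X\in\mathcal F}\ \langle S^{(t)},X\rangle-\sum_{i,j}w_{ij}|X_{ij}|-\tau\|\mathcal A_H(X)\|_1. \tag{4}$$
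4. Return the projector $\hat\Pi$ onto the top $r$ eigenvectors of $X^{(J)}$.

The first iteration is FPS. The algorithm is not given $s$ or $k$.

### 4.3 Convergence Analysis

**Theorem 2.** *There is a constant $C$, depending only on $L$, such that if $n\ge Ck^2s^2\log^2(dn)$, then for every $r$ and every $\Sigma\in\mathcal G(s,k)$, Algorithm 1 satisfies*
$$\mathbb E\|\hat\Pi-\Pi\|_F^2\ \le\ C\,\min\{k,s\}\,\frac{rs\,\log^2(dn)}{n}.$$

The proof, in Appendix B, uses the data distribution only through (3). It therefore covers sub-Gaussian data as well.

For bounded $k$, the rate matches Proposition 1 up to logarithms. The sample size is then essentially what polynomial-time methods need for a single component under planted clique [13], [14], [15]. Both $r$ and $d$ may be much larger than $n$.

### 4.4 Complexity Analysis

Algorithm 1 solves $O(\log n)$ semidefinite programs of polynomial size. Solving each to objective accuracy $1/n$ adds only $O(1/n)$ to the bound.

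For the lower bounds, algorithms may use real arithmetic and Gaussian sampling. Call a testing problem *hard* if, for every randomized polynomial-time test, the two error probabilities sum to more than $1/2$ at all large sizes.

**Hypothesis PC (planted clique).**For $K=o(\sqrt N)$, it is hard to distinguish $G(N,1/2)$ from the same graph with a uniformly placed $K$-clique.

**Hypothesis PB (partite bipartite planted clique; the $k$-BPC conjecture of [16]).**
Let $N_1,N_2$ be polynomially related and let $K_i=o(\sqrt{N_i})$. Take an $N_1\times N_2$ matrix of fair bits whose columns are divided into $K_2$ known equal parts. Choose $K_1$ random rows and one random column in each part, and set their intersection to one. It is hard to distinguish the result from the original matrix.

**Theorem 3.** *Assume PB and fix $\alpha>0$. Let $r,s,k,n$ depend on $d$ so that*
$$\kappa:=\min\{k,s,\sqrt r\}\ge d^\alpha,\qquad rs^2\le d,\qquad n\le d^{1/\alpha}.$$
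*Then every randomized polynomial-time estimator satisfies, for all large $d$,*
$$\sup_{\Sigma\in\mathcal S(s,k)}\mathbb E\|\hat\Pi-\Pi\|_F^2\ \ge\ \frac{c\,r}{\log^2d}\,\min\Big\{1,\frac{\kappa s}{n}\Big\}.$$

The estimator may output any matrix. Tan et al. [1] regard unequal sparsity among loadings as undesirable. The next result shows that it also has a computational cost: $s$ in Theorem 2 cannot be replaced by the average sparsity.

**Theorem 4.** *Assume PC, fix $\alpha>0$, and let $d=2r$ and $r\le n\le r^{1/\alpha}$. Consider the spiked covariances whose $V$ has overlap at most $\log_2r$ and at most $r\log_2r$ nonzeros in total. For all large $r$, every randomized polynomial-time estimator has worst-case expected loss at least $c\,r^{3/2}/(n\log^2r)$ on this class.*

Both theorems are proved in Appendix C.

## 5 Comparisons

This study is theoretical and reports no experiments. Table 1 collects the rates without logarithmic factors. Each holds under the conditions of the result cited.

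**TABLE 1. Worst-case squared error**

| Estimator | Error | Source |
|---|---|---|
| Global solution of (1), best $\lambda$ | at least $r^2s/n$, for $k=5$ | Theorem 1 |
| Common-support methods | at most $r^2s/n$ | [7], [9] |
| FPS | at most $rs^2/n$ | analysis of [8] |
| Algorithm 1 | at most $\min\{k,s\}\,rs/n$ | Theorem 2 |
| Any polynomial-time method, under PB | at least $\min\{k,s,\sqrt r\}\,rs/n$ | Theorem 3 |
| Any method | at least $rs/n$ | Proposition 1 |

## 6 Conclusions

Solving the $\ell_1$ model exactly does not secure the accuracy that sparsity makes possible. A short sequence of convex programs secures it up to the overlap, and under PB this factor is unavoidable for $k\le\min\{s,\sqrt r\}$.

Three limitations remain.

- Theorem 1 is a large-sample statement. Its constants are not optimized, and the proof gives $A=150$.
- Algorithm 1 estimates the subspace and does not produce a sparse basis for it.
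- The polynomial-time rate is not determined when $\min\{k,s\}\gg\sqrt r$, nor in general when $s^2\ll n\ll k^2s^2$.

## Appendix A: Proofs of Proposition 1 and Theorem 1

**Proof of Proposition 1.** Take $\Lambda=I$ and $r$ disjoint supports of size $s$. Each loading has $s-1$ entries $\pm a$, with $a^2=1/(2n)$, and one positive entry, which is at least $1/\sqrt2$.

Flipping one sign changes a loading $v$ to $v'$. The Kullback–Leibler divergence between the two samples is $\frac n4(1-\langle v,v'\rangle^2)\le na^2=\frac12$. Each of the $r(s-1)$ signs is the sign of its own entry of $\Pi$, of magnitude at least $a/\sqrt2$. Assouad's lemma gives the claim. ∎

### A.1 The construction

Put $m=r/2$, $t=\lfloor s/6\rfloor\ge10^4$ and $b=10^{-5}$. Let $N$ be the adjacency matrix of a binary tree on $m$ nodes, with degree at most 3 and diameter at most $2\log_2m$. Set $T=I-bN$.

The series $T^{-1}=\sum_i b^iN^i$ shows that $T^{-1}$ has row sums at most 2 and that all its entries are at least
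$$\beta:=b^{2\log_2m}\ge m^{-34}.$$

The matrix $2I-T^2$ is strictly diagonally dominant, with at most 10 nonzeros per row. Hence it equals $D^\top D$, where $D$ has a row with two nonzeros for each nonzero off-diagonal pair, and a row with one nonzero for each node. Each column of $D$ has at most 10 nonzeros and $\ell_2$ norm at most 1, so its $\ell_1$ norm is at most 4.

Divide the $d$ coordinates into four disjoint sets, carrying the following $d\times m$ matrices.

- $F_1$ and $F_2$ have as columns the normalized indicators of $2m$ disjoint groups of $t$ coordinates.
- $D$ is the matrix above, padded with zeros.
- $P$ has coordinate vectors as columns.

Then $2mt\le d\le3mt$, so $d\in[rs/7,rs]$. Define
$$U=\tfrac23\big(F_1T+\tfrac12F_2+D\big),\qquad V_0=[U,\ P].$$
We have $U^\top U=\frac49(T^2+\frac14I+2I-T^2)=I$, so $V_0$ has orthonormal columns.

Let $\theta=\beta/d^3$. Let $R$ be the rotation with
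$$RF_1=\cos\theta\,F_1-\sin\theta\,P,\qquad RP=\sin\theta\,F_1+\cos\theta\,P,$$
acting as the identity on the orthogonal complement. Set $V=RV_0$. Its columns have at most $5t+14\le s$ nonzeros, and its rows have at most 5.

### A.2 The unrotated basis is a sharp minimizer

**Lemma 1.** *For every orthogonal $r\times r$ matrix $Q$, after permuting its columns and changing their signs,*
$$\|V_0Q\|_1\ge\|V_0\|_1+\tfrac16\|Q-I\|_1 .$$

*Proof.* Entries of magnitude above $1/\sqrt2$ lie in distinct rows and columns. Move them to the diagonal, and make the diagonal nonnegative. Put $K=Q-I$ and $\xi_i=\|Q_i\|_1-1$. Then $\|K_i\|_1=\xi_i+2(1-Q_{ii})$.

We use $1\le(1+\xi_i)\|Q_i\|_\infty$. If $Q_{ii}>1/\sqrt2$, this gives $1-Q_{ii}\le\xi_i$. Otherwise it gives $\xi_i\ge\sqrt2-1$. In both cases
$$\|K_i\|_1\le6\xi_i. \tag{5}$$

Let a prime denote the first $m$ rows and a double prime the rest. Disjointness of the supports gives
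$$\|V_0Q\|_1=\tfrac{2\sqrt t}3\|TQ'\|_1+\tfrac{\sqrt t}3\|Q'\|_1+\tfrac23\|DQ'\|_1+\|Q''\|_1. \tag{6}$$

Let $\sigma(x)$ be $x$ clipped to $[-b,b]$, so that $|x-b|=|x|+b-|\sigma(x)|-\sigma(x)$. Write $i\sim j$ for adjacent nodes. Since $TQ'=Q'-b[N,0]-bNK'$,
$$\|TQ'\|_1\ge\|T\|_1+\sum_{i\le m}\Big(\xi_i-\sum_{j\sim i}|\sigma(Q_{ij})|\Big)-\sum_{\text{edges }\{i,j\}}\big(\sigma(Q_{ij})+\sigma(Q_{ji})\big)-3b\|K'\|_1 .$$

Orthogonality means $K+K^\top=-KK^\top$. Thus the off-diagonal part of row $i$ has $\ell_1$ norm $\xi_i+\frac12\|K_i\|_2^2$, and $|Q_{ij}+Q_{ji}|\le\|K_i\|_2\|K_j\|_2$ for $i\ne j$. The function $\sigma$ is odd and 1-Lipschitz. Using $\min\{x,y\}\le\sqrt{xy}$, we get
$$\sum_{j\sim i}|\sigma(Q_{ij})|\le\xi_i+\min\{\tfrac12\|K_i\|_2^2,3b\}\le\xi_i+2\sqrt b\,\|K_i\|_1,$$
$$\sigma(Q_{ij})+\sigma(Q_{ji})\le\min\{\|K_i\|_2\|K_j\|_2,2b\}\le\sqrt b\,(\|K_i\|_1+\|K_j\|_1).$$

Hence $\|TQ'\|_1\ge\|T\|_1-8\sqrt b\,\|K'\|_1$. Also $\|DQ'\|_1\ge\|D\|_1-4\|K'\|_1$. By (5) and (6),
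$$\|V_0Q\|_1-\|V_0\|_1\ge\Big(\frac{\sqrt t}{18}-\frac{16\sqrt{bt}}3-\frac83\Big)\|K'\|_1+\frac16\|K''\|_1 .$$
The first coefficient exceeds $1/6$. ∎

### A.3 Proof of Theorem 1

Let $\hat\Pi=\hat V\hat V^\top$ and $\delta=\|\hat\Pi-\Pi\|_F$. Put $\delta_0=\theta\beta/d\ge d^{-72}$ and $A=150$. If $\delta>\delta_0$, then $\delta^2>dr/n$ and $\delta^2>d^{-A}$, so there is nothing to prove.

Assume $\delta\le\delta_0$, with $r$ large. In Steps 1–3 let $\lambda>0$. These three steps are deterministic.

**Step 1: $\hat V$ is close to $V_0$.** We have
$$\delta':=\|\hat\Pi-V_0V_0^\top\|_F\le\delta+2\theta\sqrt r\le3\theta\sqrt d.$$
There is an orthogonal $Q$ with $\|\hat V-V_0Q\|_F\le\delta'$ [7, Proposition 2.2].

The matrix $\hat VQ^\top$ is feasible for (1) and has the same trace term as $\hat V$. Therefore
$$\|V_0Q\|_1-d\delta'\le\|\hat V\|_1\le\|\hat VQ^\top\|_1\le\|V_0\|_1+d\delta'.$$
By Lemma 1, after a signed permutation of the columns, $\|Q-I\|_1\le12d\delta'$. Thus
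$$\|\hat V-V_0\|_1\le d\delta'+\sqrt d\,\|Q-I\|_1\le39\beta/d. \tag{7}$$

**Step 2: the last $m$ columns are dense.** By first-order optimality, there are a subgradient $G$ of $\|\cdot\|_1$ at $\hat V$ and a symmetric $\Omega$ with $2S\hat V-\lambda G=\hat V\Omega$. It follows that
$$\hat V^\top G\ \text{is symmetric},\qquad 2(I-\hat\Pi)S\hat V=\lambda(I-\hat\Pi)G. \tag{8}$$

Fix $j\le m$, and let $v,g$ be column $m+j$ of $\hat V,G$. By symmetry, every entry of $\hat V^\top g$ is at most $\|v\|_1$ in magnitude. With (7), this gives $\|U^\top g\|_\infty\le2$.

Let $\varphi_i$ and $\psi_i$ be the means of $g$ on group $i$ of $F_1$ and $F_2$, respectively. Expanding $U^\top g$ yields
$$|\varphi_i+\tfrac12\psi_i|\le3b+7/\sqrt t\le\tfrac14. \tag{9}$$
In particular $|\varphi_i|<1$. So on each group of $F_1$, the vector $v$ is neither strictly positive throughout nor strictly negative throughout.

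The vector $\Pi v$ is constant on each group, and $\|v-\Pi v\|_2\le\delta$. Therefore $\|F_1^\top\Pi v\|_\infty\le\sqrt t\,\delta$.

Write $V^\top v=(y,z)$ with $y,z\in\mathbb R^m$. By (7), $z=\cos\theta\,e_j+O(\beta/d)$ entrywise. Since $F_1^\top\Pi v=\frac23\cos\theta\,Ty+\sin\theta\,z$, we obtain, entrywise,
$$y=-\tfrac32\sin\theta\,T^{-1}e_j+O\big(\theta\beta/\sqrt d\big).$$
So $y_i\le-\theta\beta$ for all $i$.

On group $i$ of $F_2$, the vector $\Pi v$ equals $y_i/(3\sqrt t)<-\delta$. Hence $v$ is negative on all $mt\ge d/3$ coordinates of $F_2$. This proves the second claim of the theorem. It also gives $\psi_i=-1$, and then $\varphi_i>0$ by (9).

**Step 3: the residual has bounded stable rank.** Put
$$a=\tfrac12T^{-1}\mathbf 1\in[0,1]^m,\qquad x=R(F_1a-F_2\mathbf 1).$$
Then $V^\top x=0$ and $\|x\|_2^2\le2m$. Each of the last $m$ columns $g$ of $G$ satisfies
$$\langle x,g\rangle=\sqrt t\cos\theta\,\langle a,\varphi\rangle-\sin\theta\,\langle a,P^\top g\rangle+m\sqrt t\ \ge\ m\sqrt t/2 .$$
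Since $\|\hat\Pi x\|_2\le\delta\|x\|_2$ and $\|G\|\le d$,
$$\|(I-\hat\Pi)G\|\ge\frac{m\sqrt t}{2\sqrt2}-\delta d\ge\frac{m\sqrt t}3 .$$
On the other hand, $\|G\|_F\le\sqrt{dr}\le3m\sqrt t$. By (8), the matrix $M=(I-\hat\Pi)S\hat\Pi$ therefore satisfies
$$\|M\|_F\le9\|M\|. \tag{10}$$
For $\lambda=0$ we have $M=0$, so (10) holds in that case too.

**Step 4: the noise does not.** Let $M_0=(I-\Pi)S\Pi=(I-\Pi)(S-\Sigma)\Pi$. With probability at least $1-2e^{-d}$ we have $\|S-\Sigma\|\le C\sqrt{d/n}$ [22]. On this event,
$$\|M_0\|\le C\sqrt{d/n},\qquad\|S\|\le4,\qquad V^\top SV\succeq I.$$

Let $V_\perp$ complete $V$ to an orthonormal basis. Given the vectors $V^\top x_i$, the $d-r$ rows of $V_\perp^\top SV$ are independent $N(0,V^\top SV/n)$. A chi-squared tail bound gives $\|M_0\|_F\ge c\sqrt{dr/n}$, outside a further event of probability $e^{-d}$. Neither event depends on $\lambda$.

Finally, $\|M-M_0\|_F\le2\|S\|\delta\le8\delta$. So (10) gives
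$$c\sqrt{dr/n}-8\delta\le9\big(C\sqrt{d/n}+8\delta\big).$$
For $r\ge r_0$, this implies $\delta^2\ge c'dr/n$. ∎

## Appendix B: Proof of Theorem 2

For $C$ large, the sample condition gives $q\ge\ell$ and $h\ge ks$.

Fix an iteration. Write $E=S^{(t)}-\Sigma$, $X=X^{(t)}$, $\Delta=X-\Pi$ and $e_t=\|\Delta\|_F$. The matrix $H$ is independent of $E$. By (3), with probability at least $1-4Jd^2e^{-\ell}\ge1-C/n$, every iteration satisfies
$$|E_{ij}|\le\tau,\qquad|(HE+EH^\top)_{ij}|\le w_{ij}\qquad\text{for all }i,j .$$
We work on this event.

**Splitting the noise.** Since $\Delta=H^\top\Delta+\Delta H+\mathcal A_H(X)-\mathcal A_H(\Pi)$,
$$\langle E,\Delta\rangle\le\sum_{i,j}w_{ij}|\Delta_{ij}|+\tau\|\mathcal A_H(X)\|_1+\tau\|\mathcal A_H(\Pi)\|_1. \tag{11}$$

The curvature lemma [8, Lemma 3.1] states that $\langle\Sigma,\Pi-X\rangle\ge\frac12\|X-\Pi\|_F^2$ for all $X\in\mathcal F$ when the eigengap is at least 1. Compare the objective (4) at $X$ and at $\Pi$, and apply (11). The terms $\tau\|\mathcal A_H(X)\|_1$ cancel, and so do the weighted terms outside the support of $\Pi$. This leaves
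$$\tfrac12e_t^2\le2\sum_{\Pi_{ij}\ne0}w_{ij}|\Delta_{ij}|+2\tau\|\mathcal A_H(\Pi)\|_1. \tag{12}$$

**The first term.** Let $\nu_i$ be the number of nonzeros in row $i$ of $\Pi$. Then $\nu_i\le ks$ and $\sum_i\nu_i\le rs^2$.

The matrix $H$ is zero or a truncation of an element of $\mathcal F$. Hence $\|H_i\|_2\le1$ and $\sum_i\|H_i\|_2^2\le r$. It follows that
$$\sum_{\Pi_{ij}\ne0}w_{ij}^2\le4\tau^2\sum_i\nu_i\|H_i\|_2^2\le4\tau^2\min\{k,s\}\,rs=:\eta^2 .$$
So the first term in (12) is at most $2\eta e_t\le4\eta^2+e_t^2/4$.

**The second term.** Among matrices with $h$-sparse rows, $H$ is nearest to $X^{(t-1)}$, and $\Pi$ is a competitor. Hence $\|H-\Pi\|_F\le2e_{t-1}$. Each row of $H-\Pi$ has at most $2h$ nonzeros, so (2) gives
$$\|\mathcal A_H(\Pi)\|_1\le\sum_i\|(H-\Pi)_i\|_1^2\le2h\|H-\Pi\|_F^2\le8h\,e_{t-1}^2 .$$

**Contraction.** Substituting both bounds into (12),
$$e_t^2\le16\eta^2+64\tau h\,e_{t-1}^2\le16\eta^2+\tfrac12e_{t-1}^2 .$$
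Since $e_0^2=r$, we get $e_J^2\le32\eta^2+r/n$.

The output is a nearest rank-$r$ projector to $X^{(J)}$, so its loss is at most $4e_J^2$. Off the event, the loss is at most $2r$. Finally $\tau^2\le C\log^2(dn)/n$, which proves the theorem. ∎

## Appendix C: Proofs of Theorems 3 and 4

### C.1 A prior on the spiked class

Let $K$ be the largest power of two not exceeding $\kappa/\log d$, and let $W$ be a $K\times K$ Hadamard matrix. Set
$$K_2=K,\quad K_1=K\lfloor s/4\rfloor,\quad N_2=K^2\lceil\log d\rceil,\quad N_1=\lfloor d/2\rfloor,\quad M=\lfloor r/(2K)\rfloor,$$
$$\mu=(60\log d)^{-1/2},\qquad\varepsilon=\tfrac13(n+\kappa s)^{-1/2},\qquad\gamma=\varepsilon\mu .$$
These sizes satisfy the conditions of PB. For large $d$, also
$$N_2\le\kappa s,\qquad N_2+MK\le r,\qquad N_1+MK_1\le d-r.$$

Call the first $r$ coordinates *strong* and the others *weak*. A *block* consists of strong coordinates $c_1,\dots,c_K$ and $K_1$ weak coordinates. Each weak coordinate $i$ in it has an independent uniform label $a(i)\in\{1,\dots,K\}$.

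Choose $M$ disjoint blocks uniformly at random. Define $B\in\mathbb R^{(d-r)\times r}$ by $B_{i,c_j}=\gamma W_{a(i),j}$ within each block, and zero elsewhere. Put
$$\Sigma=I+\begin{bmatrix}I\\B\end{bmatrix}\begin{bmatrix}I\\B\end{bmatrix}^\top .$$

Let $\mathcal E$ be the event that no label occurs more than $s/2$ times in any block. By Chernoff's bound, $\mathbb P(\mathcal E)=1-o(1)$.

Place the rows of $W/\sqrt K$ on the strong coordinates of each block, and add the unused strong coordinate vectors. This gives an orthonormal basis $\{q\}$ of $\mathbb R^r$, and
$$\Sigma-I=\sum_q(q,Bq)(q,Bq)^\top.$$
If $q$ is row $a$ in a block, then $Bq$ is $\gamma\sqrt K$ times the indicator of label $a$ in that block. The vectors $(q,Bq)$ are therefore orthogonal. On $\mathcal E$, they have squared norms in $[1,2]$, sparsity at most $K+s/2\le s$, and overlap at most $K\le k$. Hence $\Sigma\in\mathcal S(s,k)$.

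The same formula shows the following on $\mathcal E$. For a strong coordinate $c$ of a block, the weak part of column $c$ of $\Pi$ is supported exactly on the weak coordinates of that block. Its nonzero entries have magnitude at least $\gamma/2$.

Say that an estimator *finds* a block if, for at least one such $c$, its squared error on the weak part of column $c$ is below $K_1\gamma^2/160$. Let $p$ be the probability that $\mathcal E$ holds and the first block is not found. The blocks are exchangeable and use disjoint columns, so the worst-case expected loss is at least
$$p\,MKK_1\gamma^2/160\ \ge\ c\,p\,\frac{r\kappa s}{(n+\kappa s)\log^2d}. \tag{13}$$
It remains to show that $p<1/4$ for infinitely many $d$ would contradict PB.

### C.2 Simulating the samples

Let $Z$ be the input bit matrix. In the planted case, denote its planted rows and columns by $\mathcal R$ and $\mathcal C$.

**From bits to Gaussians.** Let $P_1$ be $N(\mu,1)$ conditioned on $e^{\mu x-\mu^2/2}\le3/2$. The excluded event has probability at most $e^{-1/(18\mu^2)}\le d^{-3}$. Thus $P_0=2N(0,1)-P_1$ is a probability measure. Both can be sampled by rejection in polynomial time, with negligible failure probability.

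Replace each bit $z$ by an independent draw from $P_z$. Fair bits become exactly $N(0,1)$. The planted bits become $N(\mu,1)$, up to a total variation error $o(1)$ overall.

Give each input row $i$ a uniform label $a(i)$, and multiply its entries in column part $j$ by $W_{a(i),j}$. Up to the same error, the result is $Y=B_*/\varepsilon$ plus standard Gaussian noise, where $B_*$ is one block supported on $\mathcal R\times\mathcal C$.

**Adding the other blocks.** Assign the input columns and rows to uniformly random distinct strong and weak coordinates, respectively. Generate $M-1$ further blocks uniformly on the remaining coordinates. Together with $B_*$, they have exactly the law of the prior.

**Generating the data.** Draw a standard Gaussian $\Gamma\in\mathbb R^{n\times r}$. The required data matrix is $\Gamma[I,B^\top]$ plus independent standard Gaussian noise. All its columns can be generated directly, except the $N_1$ columns assigned to input rows.

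Let $\Gamma_*$ consist of the $N_2$ columns of $\Gamma$ assigned to input columns. For the missing part, output
$$\varepsilon\Gamma_*Y^\top+(I-\varepsilon^2\Gamma_*\Gamma_*^\top)^{1/2}\,\Xi ,$$
where $\Xi$ is a fresh standard Gaussian matrix.

The bound $\mathbb P(\|\Gamma_*\|>\sqrt n+\sqrt{N_2}+u)\le e^{-u^2/2}$ shows that $\varepsilon\|\Gamma_*\|\le1$ with probability $1-o(1)$. If this fails, the test below rejects. Otherwise, given $\Gamma$ and the blocks, the output has mean $\Gamma_*B_*^\top$ and independent standard Gaussian noise.

So in the planted case, the joint law of the blocks and the samples is within $o(1)$ of the one in C.1.

### C.3 The test

Run the estimator on the simulated samples. For each input column $c$, form two sets:

- $\mathcal R_c$, the input rows $i$ with $|\hat\Pi_{ic}|>\gamma/4$;
- $\mathcal C_c$, the columns of $Z$ with at least $0.8K_1$ ones in $\mathcal R_c$.

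Accept if, for some $c$, we have $|\mathcal C_c|=K$ and at least $K_1$ rows of $Z$ are all ones on $\mathcal C_c$.

Without planting, acceptance requires a $K_1\times K$ submatrix of ones. This has probability at most $d^{K_1+K}2^{-K_1K}=o(1)$.

With planting, suppose that $\mathcal E$ holds and the first block is found through column $c$. Each misclassified row contributes at least $\gamma^2/16$ to the error, so $|\mathcal R_c\triangle\mathcal R|\le K_1/10$. By Hoeffding's inequality, with probability $1-o(1)$ every column outside $\mathcal C$ has at most $0.6K_1$ ones in $\mathcal R$. Such a column has at most $0.7K_1$ ones in $\mathcal R_c$, while each planted column has at least $0.9K_1$. Hence $\mathcal C_c=\mathcal C$, and the test accepts.

The two error probabilities thus sum to at most $p+o(1)$. PB forces $p\ge1/4$ for all large $d$, and (13) proves Theorem 3. ∎

### C.4 Proof of Theorem 4

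Let $K_1=K_2=K$ be the largest power of two not exceeding $\sqrt r/\log r$. Take $N_1=N_2=N=\lfloor r/2\rfloor$ and $\varepsilon=\frac13(n+r)^{-1/2}$. Define $M,\mu,\gamma$ as before, and replace $W$ by the all-ones matrix. No partition of the columns is then needed.

On the strong coordinates of each block, use the Haar basis as $\{q\}$. Each coordinate lies in $1+\log_2K$ Haar vectors. Only the constant vector has $Bq\ne0$, and for it $\|Bq\|_2=\gamma K\le1$.

Thus $\Sigma$ is spiked, with overlap at most $1+\log_2K$ and at most $r(2+\log_2K)$ nonzeros. It lies in the stated class for large $r$. The description of the columns of $\Pi$ is unchanged, and the left side of (13) is at least $c\,p\,r^{3/2}/(n\log^2r)$.

Consider PC with $2N$ vertices and clique size $2K$. Split the vertices into two halves at random, and apply C.2 and C.3 to the matrix of edges between the halves. Repeat for $r$ independent splits, and accept if any run accepts.

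Without a clique, the acceptance probability is still $o(1)$. With a clique, a split divides it equally with probability at least $1/(2K+1)$, because $K$ is the mode of the hypergeometric count. So some split does so with probability $1-o(1)$, and the first such split gives a uniformly planted $K\times K$ submatrix.

The errors again sum to at most $p+o(1)$. PC forces $p\ge1/4$ for all large $r$, which completes the proof. ∎
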